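# On the pointwise correctness of spectral embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when, in the worst case, a spectral embedding contains enough information to cluster every data point. Consider a weighted graph on $n$ points with $K$ clusters. Suppose the weight joining each point to the other clusters (divided by its degree, in the normalized case) is at most $r$ times the $(K+1)$-th smallest Laplacian eigenvalue. We show that, as $r\to0$, a suitable linear rule applied to the embedding misclassifies at most a $16^{-(1-o(1))/r}$ fraction of the graph (by volume, in the normalized case), uniformly in $n$, $K$ and the cluster sizes. No rule based on the embedding has a better worst-case exponent. The worst-case threshold for classifying all points correctly is $r\log n=\log16$ for the unnormalized Laplacian. It is $r\log n=\log4$ for the normalized Laplacian of a kernel with $0\le k\le k(x,x)=1$, and this value is attained by the Gaussian kernel in the plane. These results answer two questions of Boedihardjo, Deng and Strohmer. The main tool is an $L^p$ and uniform bound for the spectral truncation of the heat kernel, whose only hypothesis is that $\lambda_K/\lambda_{K+1}$ is small.

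**MSC:** Primary 62H30; secondary 47A55, 05C50.

**Keywords:** Spectral embedding, spectral clustering, exact recovery, eigengap, Markov semigroups.

## 1. Introduction

Spectral clustering represents each data point $x$ by the values
$$\Psi(x)=(f_1(x),\dots,f_K(x))$$
of the first $K$ eigenvectors of a graph Laplacian $L$, and then rounds these vectors to labels. The usual justification is perturbative. When the clusters are disconnected from one another, $\Psi$ is constant on each of them. When they are weakly connected, the Davis–Kahan theorem says that this remains approximately true in mean square.

Zhao, Xue and Sun [22] argue that embeddings should be controlled uniformly, since only a uniform bound can certify the label of every point. They prove that the sample embedding converges uniformly to the population embedding. Two things are still missing before one can conclude that the labels are right. First, their constants involve a separation of operators in a Sobolev space, and they leave its relation to the eigengap as an expectation. Second, the population embedding may itself put some points in the wrong place. We therefore ask:

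- What does an eigengap, by itself, say about the embedding of an individual point?
- If every point is only weakly attached to the other clusters, can every label be read off from the embedding?

Write $0=\lambda_1\le\lambda_2\le\cdots$ for the eigenvalues of $L$, and let $\delta=\lambda_{K+1}$. The *leak* of a point is its total weight to the other clusters, divided by its degree if $L$ is normalized. The parameter of the problem is a number $r$ such that every leak is at most $r\delta$.

### 1.1. Main results

We first describe the results informally. Precise statements are in Sections 3 to 5. Let $P$ be the projection onto the span of $f_1,\dots,f_K$. Let $\pi$ be the uniform distribution for the unnormalized Laplacian, and the distribution proportional to degree for the normalized one. Let $N=1/\min_x\pi(x)$. In the normalized case we can use a smaller $N$, which stays bounded as $n\to\infty$ in the setting of [22].

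**Result 1 (Uniform bound from an eigengap).** *Let $p\ge64$ and $\lambda_K\le p^{-5}\delta$. For every vector-valued function $F$ with $|F|\le1$ and every $t\ge0$,*
$$\max_x\big|e^{-tL}F(x)-e^{-tL}PF(x)\big|\le9\Big(Ne^{-4\delta t(1-2/p)}\Big)^{1/p}.$$
*The same bound holds in $L^p(\pi)$ without the factor $N$.*

Take $F$ to be the vector of indicators of a partition. Then $e^{-tL}F(x)$ lists the probabilities that the random walk started at $x$ is in each part at time $t$, while $e^{-tL}PF(x)$ is a linear function of $\Psi(x)$. So, shortly after time $(\log N)/(4\delta)$, the embedding gives these probabilities at every point. The constant $4$ is optimal.

**Result 2 (Guarantee for spectral clustering).** *There are absolute constants $r_0,C>0$ such that, for $r\le r_0$, a linear rounding of $\Psi$ misclassifies a set of $\pi$-mass at most*
$$16^{-(1-Cr^{1/5})/r}.$$
*It makes no error if $r\log N<(1-Cr^{1/5})\log16$. The rule is computed from the embedding, the eigenvalues, $\pi$ and $r$.*

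There is no condition on the number or the sizes of the clusters. For two clusters of equal mass, the sign of $f_2$ already achieves the same limiting exponent.

**Result 3 (Optimality).** *Fix $\eta\in(0,1)$. For all small $r$, each of the following classes contains an instance with two clusters of equal mass, in which two points from different clusters have exactly the same embedding:*

- *unnormalized Laplacians of weighted graphs with $n\le16^{(1+\eta)/r}$;*
- *normalized Laplacians of the Gaussian kernel on $n\le4^{(1+\eta)/r}$ points of $\mathbb R^2$.*

*In the first case the two points remain indistinguishable when the first $(1-\eta)n$ eigenvectors are used.*

We have $N=n$ for the unnormalized Laplacian, and $N\le n^2$ for the normalized Laplacian of a kernel with $0\le k\le k(x,x)=1$. Results 2 and 3 therefore match in both cases.

### 1.2. Related literature

The closest earlier work is by Boedihardjo, Deng and Strohmer [2], who study the same condition for the unnormalized Laplacian. They define $r$ through the smallest algebraic connectivity of a cluster, which is at most our $\delta$. Put $c=\max_kn/|C_k|\ge K$, where the $C_k$ are the clusters. Using the perturbation theorem of Damle and Sun [6], they prove a uniform error bound of $32\sqrt c\,(r^2+r\log n)$, in our normalization, provided $r\le1/(16(1+c)\log n)$. They leave open whether the logarithm is needed in this error bound, and whether a sufficiently small constant $r$ guarantees recovery.

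Result 3 holds with their definition of $r$. It shows that the logarithm is needed and that no constant suffices, whatever rounding is used. Result 2 removes the dependence on $K$ and on the imbalance from the recovery guarantee, and identifies the constant. By contrast, the semidefinite relaxation of Ling and Strohmer [12] recovers the clusters when their $r$ is below $1/4$. Thus the information is present in the graph and is lost in the embedding.

Mean-square descriptions of the embedding go back to Ng, Jordan and Weiss [14]. See [15, 13] for well-clustered graphs and [17] for nonparametric mixtures. The last three papers assume only that the clusters are weakly connected on average, and they obtain error fractions polynomial in the corresponding ratio. Sinop [18] rounds an embedding approximately with no loss in $K$ or in the cluster sizes. Convergence of sample eigenvectors to population eigenfunctions is studied in [21, 16, 22]. General deterministic row-wise bounds are given in [9, 3, 6]. They depend on the coherence of the eigenvectors, and on either approximate low rank or a non-Euclidean separation. Sharp row-wise results for random models, such as [1], use independence of the edges.

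Several ideas in our proofs are borrowed. The interpretation of slow eigenfunctions as membership probabilities comes from the theory of metastability [7, 8], and the rescaling by $e^{-t\lambda_i}$ is that of diffusion maps [5]. We use the Stroock–Varopoulos inequality [19, 20]. When $K=1$, deducing $L^p$ decay from a spectral gap is classical; see [4]. Our difficulty is that $P$ has arbitrary rank and is not a positivity-preserving operator. Ladder graphs were used as counterexamples to spectral bisection, through a different mechanism, by Guattery and Miller [10].

### 1.3. Main contributions

We make three contributions. The first is a uniform bound for spectral truncation that depends only on two eigenvalues and on $N$, with no assumption of smoothness, incoherence or bounded rank. The second is an exponentially small, deterministic misclassification bound for spectral clustering. The third is a matching construction, which determines the optimal exponent and the worst-case threshold for exact recovery.

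### 1.4. Structure of the paper

Section 2 fixes notation. Results 1, 2 and 3 are proved in Sections 3, 4 and 5 respectively. Section 6 discusses their scope. Three secondary proofs are in the appendix.

## 2. Preliminaries and notations

### 2.1. Laplacians and embeddings

Let $\mathcal X$ be a set of $n$ points with symmetric weights $w(x,y)\ge0$ and masses $m(x)>0$. Put $\pi=m/\sum_xm(x)$ and
$$Lf(x)=\frac1{m(x)}\sum_yw(x,y)\big(f(x)-f(y)\big).$$
We call $w(x,y)/m(x)$ the *rate* from $x$ to $y$. The choice $m\equiv1$ gives the *unnormalized* Laplacian. The choice $m(x)=\sum_yw(x,y)$ gives the *normalized* Laplacian $L=I-T$, where $T(x,y)=w(x,y)/m(x)$. Its spectrum lies in $[0,2]$.

The operator $L$ is self-adjoint and positive semidefinite on $L^2(\pi)$. Let $f_1\equiv1,f_2,\dots,f_n$ be orthonormal eigenfunctions with eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. Fix $K<n$ with $\delta:=\lambda_{K+1}>0$. Let $V$ be the span of $f_1,\dots,f_K$, let $P$ be the orthogonal projection onto $V$, and let $\Psi=(f_1,\dots,f_K)$. In the normalized case, the embedding of [22] is $\sqrt{n\pi(x)}\,\Psi(x)$.

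Define
$$N=\max_{x,y}\frac{T(x,y)}{\pi(y)}\quad\text{in the normalized case},\qquad N=\frac1{\min_x\pi(x)}\quad\text{otherwise}.$$
In both cases $1\le N\le1/\min\pi$.

### 2.2. Norms and the heat semigroup

We write $|\cdot|$ for the Euclidean norm. For scalar or vector-valued $F$, $\|F\|_p$ is the $L^p(\pi)$ norm of $|F|$. The norm of an operator on scalar $L^p(\pi)$ is $\|\cdot\|_{p\to p}$. For $p<\infty$, an operator has the same norm on vector-valued functions. To see this, apply it to $\langle F,g\rangle$ with $g$ a standard Gaussian vector, and average the $p$-th powers.

The matrix $e^{-tL}$ is stochastic and reversible with respect to $\pi$. In particular it is a contraction on every $L^p(\pi)$. Logarithms are natural.

## 3. Uniform error bound for spectral embedding

Throughout this section, $E(t)=\exp\{-4\delta t(1-2/p)\}$.

**Theorem 3.1.** *Let $p\ge64$ and suppose $\lambda_K\le p^{-5}\delta$. For every $t\ge0$ and every vector-valued $F$,*
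$$\|e^{-tL}(I-P)F\|_p\le5E(t)^{1/p}\|F\|_p,\tag{3.1}$$
$$\|e^{-tL}(I-P)F\|_\infty\le9\big(NE(t)\big)^{1/p}\|F\|_\infty.\tag{3.2}$$

The proof has five steps. In step one we show that the $L^p$ norm decays at the desired rate, except for the part seen by a weaker seminorm. In step two we show that this seminorm decays much faster. In step three we deduce that $P$ is bounded on $L^p$. In step four we obtain the sharp rate, and in step five we pass to the uniform norm.

We use the notation
$$\frac1q=\frac12-\frac1p,\qquad\omega=\frac{4\delta(p-1)}{p^2},\qquad\omega_1=\frac{4\delta(p-2)}{p^2},\qquad S=\frac{p\log p}\delta.$$
Thus $e^{-\omega_1t}=E(t)^{1/p}$, $\ \omega_1<\omega\le\delta/16$, and $\omega_1S\ge3\log p$. The seminorm is
$$[h]=\sup\big\{\,\||v|^{2/q}h\|_2:\ v\in V,\ \|v\|_2=1\big\}.$$
By Hölder's inequality, $[h]\le\|h\|_p$.

### 3.1. Step one: a differential inequality

**Lemma 3.2.** *Let $h$ be real-valued and $h_t=e^{-tL}h$. For $0\le t_0\le t$,*
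$$\|h_t\|_p\le e^{-\omega(t-t_0)}\|h_{t_0}\|_p+\Big(\int_{t_0}^tq\omega\,e^{-q\omega(t-\tau)}[h_\tau]^q\,d\tau\Big)^{1/q}.\tag{3.3}$$

*Proof.* We may assume $h\ne0$, so that $h_t\ne0$ for all $t$. Write $z^{\langle s\rangle}=|z|^s\operatorname{sign}z$. The Cauchy–Schwarz inequality, applied to $\int_b^a|z|^{p/2-1}dz$, gives the Stroock–Varopoulos inequality
$$(a-b)\big(a^{\langle p-1\rangle}-b^{\langle p-1\rangle}\big)\ge\frac{4(p-1)}{p^2}\big(a^{\langle p/2\rangle}-b^{\langle p/2\rangle}\big)^2.$$
Put $u=h_t^{\langle p/2\rangle}$ and sum over edges. Since $\langle Lu,u\rangle\ge\delta(\|u\|_2^2-\|Pu\|_2^2)$, we obtain
$$\frac d{dt}\|h_t\|_p^p=-p\langle Lh_t,h_t^{\langle p-1\rangle}\rangle\le-p\omega\big(\|h_t\|_p^p-\|Pu\|_2^2\big).$$

Let $v\in V$ be a unit vector. The identity $pq/2=p+q$ gives
$$|u||v|=\big(|v|^{4/q}h_t^2\big)^{q/4}\big(|h_t|^p\big)^{1-q/4}.$$
As $q\le4$, Hölder's inequality yields $\langle u,v\rangle^2\le[h_t]^q\|h_t\|_p^{p-q}$. Taking the supremum over $v$ gives the same bound for $\|Pu\|_2^2$. Hence
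$$\frac d{dt}\|h_t\|_p^q\le-q\omega\big(\|h_t\|_p^q-[h_t]^q\big).$$
Integrate, take $q$-th roots, and use subadditivity of the root. ∎

### 3.2. Step two: a commutator estimate

Functions in $V$ change little along the random walk. Multiplication by $|v|^{2/q}$ therefore almost commutes with the semigroup, and this lets us use the $L^2$ gap.

**Lemma 3.3.** *For $0\le s\le s'\le2S$ and real-valued $f$,*
$$\big[(e^{-sL}-e^{-s'L})f\big]\le\Big(e^{-\delta s}+\frac1{2p}\Big)\|f\|_p.$$

*Proof.* Let $v\in V$ be a unit vector and $\psi=|v|^{2/q}$. Since $2/q\le1$, we have $|\psi(x)-\psi(y)|^q\le|v(x)-v(y)|^2$. Let $H=e^{-\tau L}$ with $\tau\le2S$. Then
$$\sum_{x,y}\pi(x)H(x,y)|\psi(x)-\psi(y)|^q\le2\langle(I-H)v,v\rangle\le4\lambda_KS.$$
By the inequalities of Jensen and Hölder,
$$\|\psi Hf-H(\psi f)\|_2^2\le\sum_{x,y}\pi(x)H(x,y)|\psi(x)-\psi(y)|^2f(y)^2\le(4\lambda_KS)^{2/q}\|f\|_p^2.$$

We also have $\|\psi f\|_2\le\|f\|_p$ and $\|e^{-sL}-e^{-s'L}\|_{2\to2}\le\max(e^{-\delta s},2\lambda_KS)$. Moreover $4\lambda_KS\le4p^{-4}\log p\le p^{-3.3}<1$. Applying the last display with $\tau=s$ and $\tau=s'$ gives
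$$\|\psi(e^{-sL}-e^{-s'L})f\|_2\le\big(e^{-\delta s}+3(4\lambda_KS)^{1/q}\big)\|f\|_p.$$
Since $1/q\ge0.48$, the second term in parentheses is at most $3p^{-3/2}\le1/(2p)$. ∎

### 3.3. Step three: the projection is bounded on $L^p$

**Lemma 3.4.** *Let $M=e^{-SL}$. Then $\|P-M\|_{p\to p}\le1/20$.*

*Proof.* Let $\|f\|_p=1$ and $h=(I-M)f$, so that $\|h\|_p\le2$ and $h_S=(M-M^2)f$. Lemma 3.3 gives $[h_\tau]\le e^{-\delta\tau}+1/(2p)$ for $\tau\le S$. By (3.3) and Minkowski's inequality,
$$\|h_S\|_p\le2e^{-\omega S}+\Big(\frac\omega{\delta-\omega}\Big)^{1/q}e^{-\omega S}+\frac1{2p}\le\frac3{p^3}+\frac1{2p}\le\frac1{64}.$$
Thus $\|M-M^2\|_{p\to p}\le1/64$.

We now apply the standard correction of an almost idempotent element. The binomial series defines $Z=(I-4(M-M^2))^{-1/2}$, and
$$\|Z-I\|_{p\to p}\le(15/16)^{-1/2}-1\le1/30.$$
On an eigenvector of $M$ with eigenvalue $\mu$, the operator $Z$ acts as $1/|2\mu-1|$. Since $\lambda_KS<\log2<\delta S$, it follows that $(2M-I)Z=2P-I$. Therefore $P-M=\frac12(2M-I)(Z-I)$, which has norm at most $\frac32\cdot\frac1{30}$. ∎

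### 3.4. Step four: the sharp rate

**Proposition 3.5.** *If $Ph=0$, then $\|h_t\|_p\le2e^{-\omega_1t}\|h\|_p$ for all $t\ge0$.*

*Proof.* Let $\|h\|_p=1$ and $A=\sup_{t\ge0}e^{\omega_1t}\|h_t\|_p$. This is finite, because $\mathcal X$ is finite and $\|h_t\|_2\le e^{-\delta t}$. Put $s=(\log p)/\delta$, so that $e^{\omega_1s}\le p^{4/p}\le4/3$. For $\tau\ge s$, write
$$h_\tau=(e^{-sL}-e^{-2SL})h_{\tau-s}+h_{\tau-s+2S}.$$
Apply Lemma 3.3 to the first term and $[\,\cdot\,]\le\|\cdot\|_p$ to the second. This gives
$$[h_\tau]\le\Big(\frac1p+\frac1{2p}+\frac1{p^6}\Big)Ae^{-\omega_1(\tau-s)}\le\frac8{3p}Ae^{-\omega_1\tau}.$$

Insert this bound in (3.3) with $t_0=s$. Since $\omega/(\omega-\omega_1)=p-1$, we get, for $t\ge s$,
$$e^{\omega_1t}\|h_t\|_p\le\frac43+\frac8{3p}(p-1)^{1/q}A\le\frac43+\frac A3.$$
For $t\le s$ the left side is at most $4/3$, by contractivity. Hence $A\le4/3+A/3$, that is, $A\le2$. ∎

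### 3.5. Step five: completing the proof

*Proof of Theorem 3.1.* Lemma 3.4 gives $\|I-P\|_{p\to p}\le41/20$. Together with Proposition 3.5 and Section 2.2, this proves (3.1). When $N=1/\min\pi$, (3.2) follows from $\|g\|_\infty\le N^{1/p}\|g\|_p$.

It remains to treat the normalized case. Here $\delta\le2$, so $\omega_1\le1/8$ and $S\ge100$. Jensen's inequality gives
$$\|Tg\|_\infty\le N^{1/p}\|g\|_p.\tag{3.4}$$
For $v\in V$, Lemma 3.4 gives $\|Mv\|_p\ge\frac{19}{20}\|v\|_p$. Writing $e^{\tau L}=e^{-(jS-\tau)L}M^{-j}$ with $j=\lceil\tau/S\rceil$, we obtain
$$\|e^{\tau L}v\|_p\le(20/19)^{1+\tau/S}\|v\|_p.$$
On $V$ we have $T^{-1}=\int_0^\infty e^{-\tau}e^{\tau L}d\tau$, and therefore $\|T^{-1}P\|_{p\to p}\le2$.

Let $\|F\|_\infty=1$ and $h_t=e^{-tL}(I-P)F$. By (3.4), $\|h_0\|_\infty\le1+2N^{1/p}\le3N^{1/p}$. The equation $\partial_th_t=-h_t+Th_t$ gives
$$h_t=e^{-t}h_0+\int_0^te^{-(t-\tau)}Th_\tau\,d\tau.\tag{3.5}$$
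By (3.1) and (3.4),
$$\|h_t\|_\infty\le N^{1/p}\Big(3+\frac5{1-\omega_1}\Big)e^{-\omega_1t}\le9N^{1/p}e^{-\omega_1t}.\qquad∎$$

## 4. Application to spectral clustering

**General Assumptions.** *The set $\mathcal X$ is partitioned into nonempty clusters $C_1,\dots,C_K$. For some $r>0$, every $k$ and every $x\in C_k$,*
$$\frac1{m(x)}\sum_{y\notin C_k}w(x,y)\le\varepsilon:=r\delta.$$

We use the following rule, which we call *diffusion rounding*. Its parameters are $\eta$ and $t$.

1. Choose a partition into nonempty sets $\widehat C_1,\dots,\widehat C_K$ such that $\|\widehat P-P\|_{2\to2}\le\sqrt\eta/4$. Here $\widehat P$ is the orthogonal projection onto functions that are constant on each $\widehat C_k$.
2. Give $x$ a label $k$ that maximizes
$$G_k(x)=\sum_{i=1}^Ke^{-t\lambda_i}\langle f_i,1_{\widehat C_k}\rangle f_i(x)=e^{-tL}P1_{\widehat C_k}(x).$$

Both steps use only $\Psi$, the eigenvalues and $\pi$. Errors are counted up to a permutation of the labels.

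**Theorem 4.1.** *Let $0<\eta\le1/16$ and $C_\eta=(81/\eta)^{4/\eta}$. Suppose the general assumptions hold with $r\le\frac12(\eta/4)^5$. Then a partition as in step 1 exists. For every such partition and every $0\le t\le(1-\eta)(\log2)/\varepsilon$, the misclassified set has $\pi$-mass at most*
$$C_\eta e^{-4(1-\eta)\delta t}.$$
*This set is empty if $NC_\eta e^{-4(1-\eta)\delta t}<1$.*

Take $\eta=4(2r)^{1/5}$ and the largest permitted $t$. The bound becomes $C_\eta16^{-(1-\eta)^2/r}$, and $\log C_\eta=O(r^{-1/5}\log(1/r))$. This gives Result 2.

**Corollary 4.2.** *There are absolute constants $r_0,C>0$ with the following property. If the general assumptions hold with $r\le r_0$, diffusion rounding with these parameters misclassifies mass at most $16^{-(1-Cr^{1/5})/r}$. It makes no error if*
$$r\log N<(1-Cr^{1/5})\log16.\tag{4.1}$$

### 4.1. Overview of the proof

By Theorem 3.1, $G_k(x)$ is close to the probability that the walk from $x$ is in $\widehat C_k$ at time $t$, outside a set of mass about $e^{-4\delta t}$. Before time $(\log2)/\varepsilon$, the walk is more likely than not to have stayed in its own cluster. These two facts combine to give the exponent $4\log2=\log16$. Part one compares $L$ with the Laplacian of the separate clusters. Part two controls the initial partition, and part three finishes the proof.

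### 4.2. Part one: removing the edges between clusters

Let $L_0$ be obtained from $L$ by deleting all edges between clusters while keeping the masses. Let $P_0$ be the orthogonal projection onto functions that are constant on each cluster.

**Lemma 4.3.** *Suppose the general assumptions hold with $r<1/2$. Then*
$$\lambda_K\le2\varepsilon,\qquad\delta-2\varepsilon\le\lambda_{K+1}(L_0)\le\delta,\qquad\|P-P_0\|_{2\to2}\le2r.$$
*Moreover, $e^{-tL}\ge e^{-\varepsilon t}e^{-tL_0}$ entrywise.*

*Proof.* The inequality $(a-b)^2\le2a^2+2b^2$ shows that $0\le L-L_0\le2\varepsilon$ as quadratic forms. Since $L_0P_0=0$, the eigenvalue bounds follow from Weyl's inequality.

If $f=P_0f$, then $\delta\|(I-P)f\|_2\le\|Lf\|_2\le2\varepsilon\|f\|_2$. The projections have equal rank, so $\|P-P_0\|_{2\to2}=\|(I-P)P_0\|_{2\to2}\le2r$.

For large $c$ we have $(c+\varepsilon)I-L\ge cI-L_0\ge0$ entrywise. Exponentiating proves the last claim. ∎

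### 4.3. Part two: the initial partition

**Lemma 4.4.** *If $\|\widehat P-P_0\|_{2\to2}^2\le\gamma<1/2$, then after relabeling $\pi(C_k\setminus\widehat C_k)\le\gamma\pi(C_k)$ for every $k$.*

*Proof.* For each $l$ we have $\|(I-P_0)1_{\widehat C_l}\|_2^2\le\gamma\pi(\widehat C_l)$. Hence
$$(1-\gamma)\pi(\widehat C_l)\le\sum_k\frac{\pi(C_k\cap\widehat C_l)^2}{\pi(C_k)}\le\pi(\widehat C_l)\max_k\frac{\pi(C_k\cap\widehat C_l)}{\pi(C_k)}.$$
So $\widehat C_l$ contains at least a $1-\gamma$ fraction of some cluster. Since $\gamma<1/2$, different values of $l$ give different clusters. ∎

### 4.4. Part three: the reassignment

*Proof of Theorem 4.1.* By Lemma 4.3 the true partition is admissible in step 1. Any admissible partition satisfies
$$\|\widehat P-P_0\|_{2\to2}\le\sqrt\eta/4+2r\le\sqrt\eta/3.$$
Relabel it as in Lemma 4.4, and put $W=\bigcup_k(C_k\setminus\widehat C_k)$. Then $P_01_W\le\eta/9$ everywhere. Define
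$$R=e^{-tL}(I-P)(1_{\widehat C_1},\dots,1_{\widehat C_K}),\qquad R_0=e^{-tL_0}(I-P_0)1_W.$$

Let $x\in C_k$. Our choice of $t$ gives $e^{-\varepsilon t}\ge2^{\eta-1}\ge\frac12+\frac\eta3$. The walk generated by $L_0$ stays in $C_k$, so Lemma 4.3 gives
$$e^{-tL}1_{\widehat C_k}(x)\ge e^{-\varepsilon t}\big(1-e^{-tL_0}1_W(x)\big)\ge\frac12+\frac{2\eta}9-|R_0(x)|.$$
The numbers $e^{-tL}1_{\widehat C_l}(x)$ are nonnegative and sum to one. Each differs from $G_l(x)$ by at most $|R(x)|$. Thus $G_k(x)>\frac12>G_l(x)$ for all $l\ne k$, provided that
$$|R(x)|<\eta/9\quad\text{and}\quad|R_0(x)|<\eta/9.\tag{4.2}$$

Take $p=4/\eta$. By Lemma 4.3, estimate (3.1) applies to both $L$ and $L_0$. For each of them the corresponding $E(t)$ is at most $E_*:=e^{-4(1-\eta)\delta t}$, because $(1-2r)(1-2/p)\ge1-\eta$. By Markov's inequality, (4.2) fails on a set of mass at most $2(45/\eta)^pE_*\le C_\eta E_*$.

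For the last assertion it suffices to show that $|R|$ and $|R_0|$ are everywhere at most $9(NE_*)^{1/p}$. For $R$ this is (3.2). For $R_0$ it follows from (3.1) when $N=1/\min\pi$.

In the normalized case, write $L_0f=af-T_0f$. Here $a$ is a function with $a\ge1-\varepsilon\ge3/4$, and $0\le T_0\le T$ entrywise. Use (3.5) with $e^{-a(x)t}$ in place of $e^{-t}$ and $T_0$ in place of $T$. Since $\|(I-P_0)1_W\|_\infty\le1$, this gives the required bound with constant $1+5/(\frac34-\frac18)=9$. ∎

**Remark.** One can always carry out step 1 by minimizing $\|\widehat P-P\|_{2\to2}$. Ordinary $k$-means often suffices. The $\pi$-weighted $k$-means cost of a partition of the embedded points equals $\|(I-\widehat P)P\|_{HS}^2\ge\|\widehat P-P\|_{2\to2}^2$, and the true partition costs at most $4Kr^2$. So any $A$-approximate solution is admissible when $64AKr^2\le\eta$. For uniform masses and arbitrary $K$, polynomial-time rounding in operator norm is provided by [18].

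### 4.5. Two consequences

With two clusters, no initial partition and no tuning are needed.

**Corollary 4.5.** *Let $K=2$, let $\eta$ and $r$ be as in Theorem 4.1, and suppose $\pi(C_1),\pi(C_2)\le b<1$. Then $f_2$ is strictly positive on one cluster and strictly negative on the other, outside a set of mass at most*
$$C_{\eta,b}\,b^{4(1-\eta)^2/r},$$
*where $C_{\eta,b}$ depends only on $\eta$ and $b$. The exceptional set is empty if this bound is less than $1/N$.*

For $b=1/2$ this is again the base $16$.

The second consequence concerns the sampling model of [22]. Let $X_1,\dots,X_n$ be i.i.d. with law $\mathbb P$ on a measurable space. Let $k$ be a measurable, symmetric, positive semidefinite kernel bounded between two positive constants. Put
$$d(x)=\int k(x,y)\,d\mathbb P(y),\qquad N_\infty=\sup_{x,y}\frac{k(x,y)\,\mathbb E\,d(X_1)}{d(x)d(y)}.$$
Let $1-\delta_\infty$ be the $(K+1)$-th largest eigenvalue of the integral operator with kernel $k(x,y)/\sqrt{d(x)d(y)}$, padding the spectrum with zeros if necessary.

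**Corollary 4.6.** *Suppose the space is partitioned into $K$ measurable sets $C_l$ of positive probability, and that*
$$\int_{C_l^c}k(x,y)\,d\mathbb P(y)\le\varepsilon_\infty d(x)\quad\text{for all }l\text{ and all }x\in C_l.$$
*Suppose $\varepsilon_\infty<r\delta_\infty$ for some $r\le r_0$, and that (4.1) holds with $N=N_\infty$. Then, with probability tending to one, diffusion rounding of the normalized embedding, with the parameters of Corollary 4.2, classifies all $n$ points correctly.*

Both corollaries are proved in the appendix.

## 5. Optimality of the threshold

**Theorem 5.1.** *Fix $\eta\in(0,1)$ and let $r>0$ be sufficiently small. In each setting below there is an instance satisfying the general assumptions with $K=2$ and $\pi(C_1)=\pi(C_2)$, together with points $x\in C_1$ and $y\in C_2$ such that $\pi(x)=\pi(y)$ and $\Psi(x)=\Psi(y)$.*

*(a) $L$ is the unnormalized Laplacian of a weighted graph with $n\le16^{(1+\eta)/r}$. In addition, $f_i(x)=f_i(y)$ for all $i\le(1-\eta)n$, and every leak is at most $r$ times the algebraic connectivity of either cluster.*

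*(b) $L$ is the normalized Laplacian of the kernel $k(z,z')=e^{-|z-z'|^2}$ on $n\le4^{(1+\eta)/r}$ distinct points of $\mathbb R^2$.*

Exchanging the names of $x$ and $y$ changes the true partition. It leaves the embedding, the eigenvalues and $\pi$ unchanged. Any procedure that sees only these data therefore misclassifies mass at least $\pi(x)$ on one of the two instances. In both settings $\pi(x)\ge16^{-(1+\eta)/r}$, so both assertions of Corollary 4.2 are sharp.

In (a), the ideal embeddings $(\sqrt2,0)$ and $(0,\sqrt2)$ of the two clusters are at distance $2$. The uniform error is therefore at least $1$ after any orthogonal alignment, although $r\log n$ is bounded. This answers the two questions of [2].

### 5.1. Overview of the proof

The clusters are two parallel rows, each with exponentially decaying tails. On the right, the first row is much lighter than the second. On the left the roles are reversed. A walk started at the tip of a light tail needs time about $(\log N)/(4\delta)$ to reach the center, and during this time it crosses to the other row at rate $\varepsilon$. We tune $\varepsilon$ so that the second eigenfunction vanishes at both light tips.

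### 5.2. Part one: a weighted ladder

We fix the parameters in the following order.

- Put $\theta_1=(1+\eta/4)\log2$.
- Choose an integer $B\ge2$ such that $\beta=B^{-2}$ satisfies $2e^{-(1+\beta)\theta_1}<1-\beta$.
- Choose an integer $J$ so large that $a=(\log B)/(2J)$ satisfies $a\le1/2$ and $(1+\eta/4)(\sinh a)/a\le1+\eta/2$.
- Fix an integer $\ell\ge0$.

Implied constants may depend on these parameters. Define
$$D=\Big\lceil\frac{2\theta_1\sinh a}{a^2r}\Big\rceil,\qquad\tau_*=\frac D{2\sinh a},\qquad\varepsilon=\frac\theta{\tau_*},\quad\theta\in[\tfrac12,\theta_1].$$
In this section $\varepsilon$ denotes this quantity. As $r\to0$ we have $D\to\infty$, and
$$\varepsilon\le a^2r,\qquad2aD\le(1+\eta/2)\frac{\log16}r+1.\tag{5.1}$$
All estimates below are uniform in $\theta$.

The ladder has *sites* $(i,j)$, with $i\in\{1,2\}$ and $-D\le j\le D$. Let $s_j=\lceil De^{a(D-j)}\rceil$ and
$$\nu(1,j)=\begin{cases}s_j,&j>-J,\\Bs_{-j},&j\le-J,\end{cases}\qquad\nu(2,j)=\nu(1,-j).$$
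Then
$$\nu(1,j)=(1+O(1/D))\,De^{a(D+J-|j+J|)}.\tag{5.2}$$
We call $(1,-J)$ and $(2,J)$ the *peaks*.

Give each site the mass $\nu^2$. Join $(i,j)$ to $(i,j+1)$ with weight $\nu(i,j)\nu(i,j+1)$. Join $(1,j)$ to $(2,j)$ with weight $(\varepsilon/B)\nu(1,j)\nu(2,j)$. If $\ell>0$, add to each row a *pendant site* whose mass is $\ell$ times the mass of the row. Join it to the peak of that row with weight $a^2$ times its own mass.

The clusters are the two rows, together with their pendant sites. The reflection $(1,j)\leftrightarrow(2,-j)$ is a symmetry that exchanges them.

For large $D$, all ratios $\nu(1,j)/\nu(2,j)$ lie in $[1/B,B]$. Hence every leak is at most $\varepsilon$. For $j\ge J$ the rate from row 1 to row 2 is exactly $\varepsilon$, and the reverse rate is $\beta\varepsilon$. By (5.2), the horizontal rates are $e^a+O(1/D)$ towards the peak and $e^{-a}+O(1/D)$ away from it.

We next bound the gap within a row. Let $L_1$ be the Laplacian of row 1 without its pendant site, and let $\phi(j)=e^{a|j+J|}$. At every site other than the peak,
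$$L_1\phi/\phi\ge2\cosh a-2-O(1/D)>a^2.$$
For every $f$ we have $\langle L_1f,f\rangle\ge\langle(L_1\phi/\phi)f,f\rangle$. This follows by summing
$$(f(z)-f(z'))^2\ge(\phi(z)-\phi(z'))\Big(\frac{f(z)^2}{\phi(z)}-\frac{f(z')^2}{\phi(z')}\Big)$$
over the edges. The rate out of a pendant site is exactly $a^2$. We conclude that:

($*$) *A nonzero function on a cluster that vanishes at its peak has Rayleigh quotient at least $a^2$, with equality only if it is supported on the pendant site.*

By the min–max principle, each cluster has spectral gap at least $a^2$, and strictly more if $\ell=0$. The same lower bound holds for $\lambda_3$. By (5.1), the general assumptions hold.

### 5.3. Part two: the second eigenfunction vanishes at the tips

The ladder is connected, and $\mu:=\lambda_2\le2\varepsilon<a^2$. Thus $\mu$ is a simple eigenvalue. Let $\chi=1_{C_1}-1_{C_2}$, and choose the sign of $f_2$ so that $\langle f_2,\chi\rangle>0$. Lemma 4.3 gives $\|f_2-\chi\|_2=O(1/D)$. It follows that $f_2$ depends continuously on $\theta$ and is odd under the reflection.

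Put $u_j=f_2(1,j)$ and $v_j=f_2(2,j)$. By (5.2), the sites $(1,J)$ and $(2,J)$ have $\pi$-mass bounded below. Therefore
$$u_J=1+o(1),\qquad v_J=-1+o(1).\tag{5.3}$$

For $J<j\le D$ the two rows have the same horizontal operator
$$(\mathcal Ag)_j=\alpha_j(g_j-g_{j-1})+\alpha_j'(g_j-g_{j+1}).$$
Here $\alpha_j=s_{j-1}/s_j$, $\ \alpha_j'=s_{j+1}/s_j$ for $j<D$, and $\alpha_D'=0$. On this range the eigenvalue equations are
$$\mathcal Au+\varepsilon(u-v)=\mu u,\qquad\mathcal Av+\beta\varepsilon(v-u)=\mu v.$$
They decouple as
$$\mathcal A(u-v)=\big(\mu-(1+\beta)\varepsilon\big)(u-v),\qquad\mathcal A(\beta u+v)=\mu(\beta u+v).\tag{5.4}$$

**Lemma 5.2.** *If $\mathcal Ag=zg$ for $J<j\le D$, with $z$ real and $z=O(1/D)$, then $g_D=g_J\exp(z\tau_*+O(1/D))$.*

The proof is in the appendix. Apply the lemma to both equations in (5.4), add the results, and use (5.3). Since $\mu\tau_*$ is bounded,
$$(1+\beta)u_D=e^{\mu\tau_*}\Big(2e^{-(1+\beta)\theta}-(1-\beta)+o(1)\Big).\tag{5.5}$$
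For large $D$, the right side is positive at $\theta=1/2$ and negative at $\theta=\theta_1$. Hence $f_2(1,D)=0$ for some intermediate $\theta$. Since $f_2$ is odd, $f_2(2,-D)=0$ as well.

### 5.4. Part three: realizing the ladder

*Proof of Theorem 5.1(a).* Take $\ell\ge1/\eta$ and the value of $\theta$ just found. Replace each site $z$ by $m(z)$ vertices of unit mass. Join vertices belonging to different sites $z,z'$ with weight $w(z,z')/(m(z)m(z'))$. By (5.1) and (5.2),
$$n=O(D^2e^{2aD})\le16^{(1+\eta)/r}.$$

On functions that are constant on sites, the new Laplacian is that of the ladder. A function supported on one site with sum zero is an eigenfunction, and its eigenvalue is the total rate out of that site. This rate equals $a^2$ for a pendant site. For every other site, the horizontal rates alone exceed $a^2$. So each cluster has algebraic connectivity at least $a^2$, and the leaks are unchanged. Choose $x$ in site $(1,D)$ and $y$ in site $(2,-D)$. Then $\Psi(x)=\Psi(y)=(1,0)$.

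We claim that the third eigenvalue of the ladder is strictly larger than $a^2$. Suppose it equals $a^2$. The span of the first three eigenfunctions contains a nonzero $f$ that vanishes at both peaks and has Rayleigh quotient at most $a^2$. By ($*$), the quotient equals $a^2$ and $f$ is supported on the pendant sites. Equality also forces $f$ to be an eigenfunction. The eigenvalue equation at the peaks then gives $f=0$, a contradiction.

The eigenspaces of the new graph with eigenvalue at most $a^2$ are therefore spanned by $f_1$, $f_2$ and the sum-zero functions on each pendant site. Their total dimension is $n\ell/(\ell+1)\ge(1-\eta)n$. Every function in this span takes the same value at $x$ and $y$. ∎

*Proof of Theorem 5.1(b).* Take $\ell=0$ and fix $r$. For a large number $h$, put $h'=(h^2+\log(B/\varepsilon))^{1/2}$. Place $\nu(1,j)$ points at $(jh,0)$ and $\nu(2,j)$ points at $(jh,h')$, allowing repetitions for the moment. The number of points is
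$$n=O(De^{aD})\le4^{(1+\eta)/r}.$$

The kernel equals $1$ within a site, $e^{-h^2}$ between horizontal neighbors, and $(\varepsilon/B)e^{-h^2}$ between vertical neighbors. For all other pairs it is at most $e^{-2h^2}$. As $h\to\infty$, the degree of a point at site $z$ tends to $\nu(z)$, and the mass of the site tends to $\nu(z)^2$. On functions constant on sites, $e^{h^2}L$ therefore converges to the Laplacian of the ladder, uniformly in $\theta$. On the orthogonal complement, $L$ is the identity.

Consequently, for a sufficiently large fixed $h$:

- for all $\theta$, every leak is strictly less than $r\lambda_3$;
- for all $\theta$, $\lambda_2$ is simple and $f_2$ can be signed so that $\langle f_2,\chi\rangle>0$;
- at site $(1,D)$, $f_2$ is positive when $\theta=1/2$ and negative when $\theta=\theta_1$.

These properties survive a sufficiently small displacement of the points. Displace the points of the first row so that they are distinct, and take the second row to be their image under $(z_1,z_2)\mapsto(-z_1,h'-z_2)$. Then $f_2$ is still odd. Fix a point $x$ coming from site $(1,D)$, and let $y$ be its image. By continuity, some $\theta$ gives $f_2(x)=0=f_2(y)$. By symmetry, $\pi(x)=\pi(y)$. ∎

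## 6. Discussion

We first comment on the constant $4$ in Theorem 3.1. Suppose it could be replaced by a larger number for all large $p$, even with a prefactor and a smallness condition depending arbitrarily on $p$. The proof of Corollary 4.5 would then separate the points $x$ and $y$ of Theorem 5.1(a), which is impossible.

Second, uniform consistency and correct clustering are different properties. The failure in Theorem 5.1(b) involves no sampling error. It occurs for a smooth positive definite kernel in two dimensions, with arbitrarily small $r$. Its cause is a long, thin tail, along which small leaks accumulate. Corollary 4.6 gives a condition on the population that excludes this failure and requires no smoothness.

Finally, our results are sharp in the worst case and as $r\to0$. The constant $r_0$ that the proof produces is very small, and we have not optimized it or the error term $r^{1/5}$. The optimal exponent is attained by diffusion rounding and, for two clusters of equal mass, by the sign of $f_2$. We have not determined the exponent of $k$-means when the reassignment step is omitted.

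## Appendix A. Proofs

### A.1. Proof of Corollary 4.5

Put $p=4/\eta$, $\ t=(1-\eta)\log(1/b)/\varepsilon$ and $\xi=b^{1-\eta}-b>0$. Then $e^{-\varepsilon t}=b+\xi$. By Lemma 4.3,
$$e^{-tL}1_{C_1}\ge\pi(C_1)+\xi\ \text{ on }C_1,\qquad e^{-tL}1_{C_1}\le1-b-\xi\le\pi(C_1)-\xi\ \text{ on }C_2.$$
On the other hand, $e^{-tL}P1_{C_1}=\pi(C_1)+cf_2$ for a constant $c$. Hence $cf_2$ is positive on $C_1$ and negative on $C_2$, except where $|e^{-tL}(I-P)1_{C_1}|\ge\xi$. Both claims now follow from Theorem 3.1 and Markov's inequality, with $C_{\eta,b}=(9/\xi)^p$. ∎

### A.2. Proof of Corollary 4.6

Condition on $X_i$. Apply Hoeffding's inequality to its degree and to its weight to the other clusters, both divided by $n$. A union bound over $i$ shows that all these quantities are within $o_{\mathbb P}(1)$ of their population values. The largest sample leak is therefore at most $\varepsilon_\infty+o_{\mathbb P}(1)$, and $N\le N_\infty+o_{\mathbb P}(1)$.

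For the same reason, the symmetrically normalized kernel matrix is within $o_{\mathbb P}(1)$, in operator norm, of the matrix with zero diagonal and off-diagonal entries
$$\frac{k(X_i,X_j)}{n\sqrt{d(X_i)d(X_j)}}.$$
By [11], for any symmetric square-integrable kernel, the ordered spectrum of such a matrix, padded with zeros, converges almost surely in $\ell^2$ to that of the integral operator. Hence $\delta\to\delta_\infty$ in probability.

With probability tending to one, every cluster contains a sample point, every leak is at most $r\delta$, and (4.1) holds. Corollary 4.2 then applies. ∎

### A.3. Proof of Lemma 5.2

If $g_D=0$, the recurrence gives $g\equiv0$, and there is nothing to prove. Otherwise define $\rho_j=1-g_{j-1}/g_j$, working downwards from $j=D$, and put $\rho_{D+1}=0$. The recurrence becomes
$$\alpha_j\rho_j=z+\alpha_j'\frac{\rho_{j+1}}{1-\rho_{j+1}}.$$
We have $\alpha_j\ge1$, and $\alpha_j'/\alpha_j=e^{-2a}+O(1/D)$ for $j<D$. For large $D$, downward induction gives $|\rho_j|\le|z|/(1-e^{-a})=O(1/D)$. In particular, no $g_j$ vanishes.

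It follows that $\rho_j=ze^{-a}+e^{-2a}\rho_{j+1}+O(D^{-2})$, and hence
$$\rho_j=\frac z{2\sinh a}\big(1-e^{-2a(D-j+1)}\big)+O(D^{-2}).$$
Therefore
$$\frac{g_J}{g_D}=\prod_{j=J+1}^D(1-\rho_j)=\exp\big(-z\tau_*+O(1/D)\big).\qquad∎$$
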